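\documentclass[leqno,12pt]{article}

\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{que}[thm]{Question}
\newenvironment{eqn}{\setcounter{equation}{\value{thm}}\begin{equation}}
  {\end{equation}\addtocounter{thm}{1}\ignorespacesafterend}
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\bigskip}
\newcommand{\C}{\mathbf{C}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Cn}{\mathbf{C}^n}
\newcommand{\Hn}{\mathbf{H}^n}
\newcommand{\Mn}{\mathbf{M}^n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
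\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Pure disk matrices and partial smoothness \\ of the numerical radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine every $n$-by-$n$ complex matrix at which the numerical radius is partly smooth. The nonzero disk matrices among them form one manifold for each order $m=1,\ldots,\lfloor n/2\rfloor$, of real codimension $2mn+m^2-1$. Order one recovers the strongly certified matrices, which Han and Lewis conjectured to be the only examples. The proximal map produces every order with positive probability, and for large Gaussian inputs, in a suitable range of the proximal parameter, the order exceeds $n/40$ with probability tending to one. We also answer the four questions of Han and Lewis on the associated semidefinite program, and show that five of the six properties coinciding in their experiments are almost surely equivalent, the sixth joining them only when $n\le3$.
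\end{abstract}

\section{Introduction}
Let $\Mn$ be the space of complex $n$-by-$n$ matrices, where $n\ge2$. The field of values and the numerical radius of $A\in\Mn$ are
\[
W(A)=\{u^*Au : u\in\Cn,\ \|u\|=1\}
\qquad\mbox{and}\qquad
r(A)=\max_{z\in W(A)}|z|,
\]
and $A$ is a {\em disk matrix} when $W(A)$ is a disk with center zero. Such matrices are rare, and yet they keep appearing as solutions of optimization problems involving the norm $r$. Lewis and Overton \cite{LO} traced this behavior to partial smoothness. Their main theorem, in the form given by Han and Lewis \cite{HL}, says that the {\em strongly certified} disk matrices form an analytic manifold of real codimension $2n$, relative to which $r$ is partly smooth.

Han and Lewis went on to evaluate the proximal map for $r$ at random inputs. Every disk matrix that they obtained was strongly certified, and they conjectured that $r$ is partly smooth around a manifold of disk matrices only in this case. They also linked the disk property to a rank condition, the {\em multiplicity property}, in the semidefinite program for $r$. They proved that the multiplicity property implies the disk property if the program has a unique solution, and that the converse holds in the presence of a spanning certificate. Four questions about these hypotheses remained.

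Our main result, Theorem \ref{main}, replaces the sufficient condition of \cite{LO,HL} by a characterization valid on all of $\Mn$, in terms of the matrix polynomial
\[
Q_A(w)~=~A-2r(A)wI+w^2A^*\qquad(w\in\C).
\]
The numerical radius is partly smooth at $A\ne0$ exactly when either the rank of $Q_A$ is constant on $\C$, or every zero of $\det Q_A$ on the unit circle has multiplicity two. Constant rank $n-m$ defines a manifold of disk matrices of codimension $2mn+m^2-1$, nonempty for $1\le m\le n/2$. Strong certification is the case $m=1$, so the conjecture is true for $n\le3$ and false for every $n\ge4$. It becomes true in all dimensions if one requires the manifold to contain every nearby disk matrix (Corollary \ref{conjecture}).

The new manifolds matter for random problems. Theorem \ref{generic} describes the output of the proximal map at almost every input, and shows that each of them has positive probability in the experiment of \cite{HL}. Theorem \ref{large} shows that in high dimensions they can dominate. For example, with probability tending to one, a Gaussian linear function attains its maximum over the unit ball of $r$ at a disk matrix with $m>n/40$.

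The algebraic tools are classical. Ando's representation \cite{ando} amounts to a factorization of $Q_A$, a viewpoint developed by Dritschel and Woerdeman \cite{DW} in their study of the unit ball of $r$. Descriptions of disk matrices through singular pencils or factorizations appear in work of Tam and Yang \cite{TY}, Crouzeix \cite{Cro}, and more recently Poon, Spitkovsky and Woerdeman \cite{PSW}, and the Kronecker form is already used in \cite{HL}. Our answers to the four questions (Corollary \ref{questions}) follow quickly from this theory. The principal contributions here are the variational and probabilistic results built on it.

\section{A four-by-four example}
We give $\Mn$ the inner product $\ip{X}{Y}=\re\operatorname{trace}(X^*Y)$ and the Frobenius norm $\|\cdot\|$. Dimensions of sets of matrices are real, whereas ranks and multiplicities are complex. We write $\Hn$ for the Hermitian matrices, $\T$ for the unit circle, and $w^*$ for the conjugate of $w\in\C$.

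For $A\ne0$ and $w\in\T$, the matrix
\[
H_A(w)~=~2r(A)I-w^*A-wA^*~=~-w^*Q_A(w)
\]
is positive semidefinite. It is singular exactly when $r(A)w\in W(A)$, and we then call $w$ a {\em contact point}. The {\em order} of $A$ is
\[
m(A)~=~n-\max_{w\in\T}\rank H_A(w),
\]
so $A$ is a disk matrix if and only if its order is positive.

\begin{defn}
{\rm
A nonzero matrix $A$ is {\em pure} if $Q_A(w)$ has the same rank for all $w\in\C$. It is {\em nondegenerate} if $\det Q_A$ is a nonzero polynomial whose zeros on $\T$ all have multiplicity exactly two. We denote by $\D_m$ the set of pure matrices of order $m$, and by $\N_k$ the set of nondegenerate matrices with $k$ contact points.
}
\end{defn}

Since a contact point always exists, pure matrices are disk matrices. Nondegenerate matrices are not. The sets $\D_m$ and $\N_k$ are semialgebraic and invariant under positive scaling.

In the terminology of \cite{HL}, a {\em disk certificate} is a nonzero polynomial $n$-vector $p$, of degree below $n$, with $H_A(w)p(w)=0$ on $\T$. It is {\em spanning} if $p(\T)$ spans $\Cn$. The matrix $A$ is {\em strongly certified} if it has a spanning certificate and $H_A(w)$ has rank $n-1$ throughout $\T$.

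\begin{exa}[A pure matrix of order two]\label{four}
{\rm
The matrix
\[
J=\begin{bmatrix}0&2\\0&0\end{bmatrix}
\qquad\mbox{has}\qquad
r(J)=1
\qquad\mbox{and}\qquad
Q_J(w)=2\begin{bmatrix}-w&1\\w^2&-w\end{bmatrix},
\]
which has rank one for every $w$. Hence $J\oplus J$ lies in $\D_2$, and is not strongly certified. Theorem \ref{pure} will show that $r$ is nonetheless partly smooth there, relative to a manifold of disk matrices of codimension $19$ in $\mathbf{M}^4$.
}
\end{exa}

\section{The semidefinite program and its factors}
By results of Ando \cite{ando} and Mathias \cite{mathias},
\[
r(A)~=~\min_{Z\in\Hn}\lambda_{\max}\big(\Phi_A(Z)\big),
\qquad\mbox{where}\quad
\Phi_A(Z)=\begin{bmatrix}Z&A\\A^*&-Z\end{bmatrix}.
\]
Following \cite{HL}, we call the minimizers {\em SDP-representors}. By the {\em multiplicity} of a representor $Z$ we mean that of the largest eigenvalue of $\Phi_A(Z)$. The {\em multiplicity property} asks for a representor of multiplicity greater than $n$.

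Suppose $r(A)=1$. A {\em factor} for $A$ is a pencil $F(w)=C-wS$, with $n$ columns and any number of rows, such that $H_A(w)=F(w)^*F(w)$ on $\T$. Equivalently,
\[
S^*S+C^*C=2I\qquad\mbox{and}\qquad S^*C=A.
\]
Any factor gives a representor $Z=I-S^*S=C^*C-I$, because
\begin{eqn}\label{gram}
I-\Phi_A(Z)~=~[\,S~~{-C}\,]^*\,[\,S~~{-C}\,].
\end{eqn}
Conversely, factoring the left-hand side shows that every representor arises this way. We use the following case of the rank-deficient Fej\'er--Riesz theorem \cite[Theorem 1]{EL}.

\begin{thm}[Spectral factorization]\label{fejer}
Let $B\in\Hn$ and $E\in\Mn$. If $B-w^*E-wE^*$ is positive semidefinite on $\T$, with maximum rank $k$, then it equals $F(w)^*F(w)$ on $\T$ for some $k$-by-$n$ pencil $F$.
\end{thm}

Thus a matrix of order $m$ has a factor with $n-m$ rows. We call such factors {\em minimal\/}: they are exactly the factors having full row rank at some point. We regard pencils as defined on the Riemann sphere, with $F(\infty)=S$.

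The Kronecker form \cite[Chapter XII]{gantmacher} expresses a minimal factor as
\begin{eqn}\label{kronecker}
F(w)~=~PK(w)R^{-1},
\end{eqn}
where $P$ and $R$ are invertible and $K$ is a direct sum of blocks of two kinds.
\begin{itemize}
\item
A {\em singular block} of degree $d$ is the $d$-by-$(d+1)$ pencil taking $(x_0,\ldots,x_d)$ to $(x_j-wx_{j-1})_{j=1}^d$. It has full row rank on the whole sphere, and its null space at $w\in\C$ is spanned by $(1,w,\ldots,w^d)$.
\item
A {\em Jordan block} with eigenvalue $a$ is $(a-w)I+N$ if $a\in\C$, and $I-wN$ if $a=\infty$. Here $N$ is square, with ones on the superdiagonal and zeros elsewhere.
\end{itemize}
Transposed singular blocks are absent because $F$ has full row rank somewhere. Counting rows and columns shows that there are exactly $m$ singular blocks. Their degrees are positive, since $S$ and $C$ have no common null vector.

The Jordan blocks can be detected directly from $A$. Let $\chi_A$ be the monic greatest common divisor of the minors of $Q_A$ of size $n-m$, and let $\nu(A)$ be the number of its zeros in the open unit disk, counted by multiplicity.

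\begin{prop}\label{blocks}
Consider a minimal factor $F$ for a matrix $A$ with $r(A)=1$.
\begin{enumerate}
\item[{\rm(a)}] The Jordan blocks with eigenvalues off $\T$ have total size $\nu(A)$.
\item[{\rm(b)}] $A$ is pure if and only if there are no Jordan blocks, or equivalently, $F$ has full row rank on the whole sphere.
\item[{\rm(c)}] $A$ is nondegenerate if and only if $m(A)=0$ and every eigenvalue of $F$ on $\T$ is algebraically simple.
\end{enumerate}
\end{prop}

\pf
We have $Q_A(w)=(S^*-wC^*)(C-wS)$, with inner dimension $n-m$. Up to a constant, $\chi_A$ is therefore the product of the greatest common divisors of the maximal minors of these two pencils. We compute both from (\ref{kronecker}). Singular blocks contribute nothing. A Jordan block of size $s$ contributes $(w-a)^s(1-a^*w)^s$ if its eigenvalue $a$ is finite, and $w^s$ otherwise. Since $A$ is pure exactly when $\chi_A=1$, and $\chi_A$ is a multiple of $\det Q_A$ when $m=0$, all three claims follow.
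\finpf

We can also start from the pencil. Given any $F(w)=C-wS$ with $n$ columns, for which $B=\frac12(S^*S+C^*C)$ is invertible, define
\begin{eqn}\label{normalize}
A_F~=~B^{-1/2}S^*CB^{-1/2}.
\end{eqn}
On $\T$ we have $2I-w^*A_F-wA_F^*=B^{-1/2}F(w)^*F(w)B^{-1/2}$. So, provided $F(w)$ has a nonzero null vector for some $w\in\T$, the matrix $A_F$ has unit numerical radius and the factor $FB^{-1/2}$. The map $F\mapsto A_F$ is continuous, and returns $A$ when $F$ is a factor for $A$.

\begin{cor}\label{orders}
The set $\D_m$ is nonempty if and only if $1\le m\le n/2$, and $\D_1$ is the set of strongly certified matrices.
\end{cor}

\pf
Each singular block has at least two columns, and by (\ref{normalize}) any direct sum of $m\ge1$ singular blocks of positive degree yields a matrix in $\D_m$. This proves the first claim. For $A\in\D_1$, the pencil $K$ is a single singular block, so $R(1,w,\ldots,w^{n-1})^T$ is a spanning certificate and $A$ is strongly certified. Conversely, a strongly certified matrix has order one. If $p$ is its spanning certificate, then the components of $R^{-1}p(w)$ in any Jordan block vanish for all but at most one $w\in\T$, and hence identically. There can therefore be no such block.
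\finpf

The first formula in the next theorem is essentially a translation of Theorem \ref{fejer}; compare \cite{TY,PSW}. The second adapts the usual uniqueness argument for spectral factors. For the related Riccati equation in the case of order zero, see \cite{ERR}.

\begin{thm}[Multiplicities of SDP-representors]\label{multiplicity}
Among the representors of a nonzero matrix $A\in\Mn$, the largest multiplicity is $n+m(A)$ and the smallest is $n+m(A)-\nu(A)$. The representor is unique if and only if $\nu(A)=0$.
\end{thm}

\pf
Assume $r(A)=1$, and write $m=m(A)$ and $\nu=\nu(A)$. By (\ref{gram}), the multiplicity of a representor is $2n$ minus the complex dimension of the span of the rows of a corresponding factor, viewed as $1$-by-$n$ pencils. This dimension is at least $\rank H_A(w)$ for each $w\in\T$, and a minimal factor attains the bound $n-m$. The first formula follows.

Next consider the complex vector space $\mathcal R$ of $1$-by-$n$ pencils $g$ satisfying $g(w)^*g(w)\preceq cH_A(w)$ on $\T$ for some constant $c$. It contains every row of every factor. On the other hand, it has a basis $\{g_j\}$ scaled so that $H_A-\sum_jg_j^*g_j$ is positive semidefinite on $\T$. Factoring this difference by Theorem \ref{fejer}, and appending the rows $g_j$, gives a factor whose rows span $\mathcal R$. Hence the smallest multiplicity is $2n-\dim_{\C}\mathcal R$.

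In the coordinates (\ref{kronecker}), the space $\mathcal R$ is the direct sum, over the blocks $K_0$ of $K$, of the spaces of row pencils $g$ for which some constant $c$ satisfies
\[
|g(w)x|\le c\|K_0(w)x\|\qquad\mbox{for all $w\in\T$ and all $x$.}
\]
A Jordan block of size $s$ with eigenvalue off $\T$ is invertible on $\T$, so every $g$ qualifies, giving dimension $2s$. Any other block has full row rank at all points of the sphere off $\T$. The inequality shows that appending $g$ does not increase its generic rank, so $g=vK_0$ for a rational row vector $v$. By Cramer's rule, $v$ has no pole off $\T$, including at infinity. Moreover $\|v(w)\|\le c$ at every $w\in\T$ where $K_0(w)$ is surjective, so $v$ has no pole on $\T$ either. Thus $v$ is constant, and the dimension is the number of rows of $K_0$. Summing gives $\dim_{\C}\mathcal R=n-m+\nu$.

If $\nu>0$, we have found two representors with different multiplicities. Conversely, a line through two distinct representors meets the compact convex set of all representors in a segment. The rank of $I-\Phi_A(Z)$ is smaller at an endpoint than at the midpoint, so $\nu>0$.
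\finpf

We can now answer the four questions in \cite[Sections 5 and 6]{HL}. (The zero matrix has the unique representor zero, of multiplicity $2n$.)

\begin{cor}\label{questions}
A matrix is a disk matrix if and only if it has the multiplicity property. Every matrix in $\D_m$ has a unique representor, of multiplicity $n+m$. In particular, strongly certified matrices have unique representors.
\end{cor}

\section{Manifolds of disk matrices}
Following \cite{lewis}, we say that $r$ is {\em partly smooth} at $A$ relative to a set $\M$ containing $A$ if
\begin{itemize}
\item around $A$, the set $\M$ is a $C^2$ manifold on which $r$ is $C^2$;
\item the restriction to $\M$ of the subdifferential $\partial r$ is continuous at $A$;
\item the subspace parallel to $\partial r(A)$ is the normal space to $\M$ at $A$.
\end{itemize}
Under the first condition, all subgradients at a nearby point $A'\in\M$ have the same tangential component, namely the gradient of $r|_{\M}$. Hence
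\begin{eqn}\label{normal}
\dim\partial r(A')~\le~\operatorname{codim}\M,
\end{eqn}
and the third condition says that equality holds at $A$.

For $A\ne0$, the rule for subdifferentiating a maximum gives, as in \cite[Section 5]{LO},
\begin{eqn}\label{subdiff}
\partial r(A)~=~\conv\{wuu^* : w\in\T,\ \|u\|=1,\ H_A(w)u=0\}.
\end{eqn}
A {\em null pair} of a pencil $K$ is a pair $(w,x)$ with $w\in\T$, $x\ne0$ and $K(w)x=0$. In the coordinates (\ref{kronecker}), the generators in (\ref{subdiff}) come from the null pairs of $K$, via $u=Rx/\|Rx\|$.

\begin{lem}\label{dimension}
Suppose $r(A)=1$ and $m(A)=m\ge1$. If the pencil $K$ in (\ref{kronecker}) has no eigenvalue on $\T$, and its singular blocks occupy $q$ columns, then $\dim\partial r(A)=2mq+m^2-1$.
\end{lem}

\pf
The subdifferential lies in the hyperplane $\ip{A}{\cdot}=1$, so we must show that the matrices $wxx^*$, over all null pairs, have a real span of dimension $2mq+m^2$. Let the singular blocks have degrees $d_i$ and null vectors $f_i(w)=(1,w,\ldots,w^{d_i})^T$. Ignoring zero rows and columns, this span is that of the block matrices
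\[
\big[\,\mu_{ij}\,wf_i(w)f_j(w)^*\,\big]_{i,j=1}^m\qquad(\mu\in\mathbf{H}^m,\ w\in\T).
\]
Its real dimension equals the complex dimension of the span of the entries and their conjugates, viewed as functions of $(\mu,w)$. The entries of block $(i,j)$ are $\mu_{ij}w^k$ for $1-d_j\le k\le d_i+1$. The conjugated entries of block $(j,i)$ are $\mu_{ij}w^k$ for $-1-d_j\le k\le d_i-1$. As the degrees are positive, these two ranges overlap, and together contain $d_i+d_j+3$ exponents. The functions $\mu_{ij}w^k$ are linearly independent, and $\sum_{i,j}(d_i+d_j+3)=2m(q-m)+3m^2$.
\finpf

The case $m=1$ of the next result is the theorem of Lewis and Overton. Our proof works instead with the semidefinite program.

\begin{thm}[Partial smoothness at pure matrices]\label{pure}
For $1\le m\le n/2$, the set $\D_m$ is a real-analytic manifold of codimension $2mn+m^2-1$, and $r$ is partly smooth relative to $\D_m$ at each of its points. Around any such point, $\D_m$ coincides with the set of matrices of order at least $m$.
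\end{thm}

\pf
Fix $\bar A\in\D_m$, scaled so that $r(\bar A)=1$, with minimal factor $\bar F(w)=\bar C-w\bar S$ and unique representor $\bar Z$. The top eigenspace of $\Phi_{\bar A}(\bar Z)$ is $V=\ker[\,\bar S~~{-\bar C}\,]$, of complex dimension $n+m$.

The matrices in $\mathbf{H}^{2n}$ whose largest eigenvalue has multiplicity $n+m$ form an analytic manifold $\mathcal H$ of codimension $(n+m)^2-1$, on which $\lambda_{\max}$ is analytic. At $\Phi_{\bar A}(\bar Z)$, its tangent vectors are the Hermitian matrices whose compression to $V$ is scalar, and its normal vectors are the traceless Hermitian matrices with range in $V$. (See \cite{lewis} for this standard example.)

We first check that the linear map $(A,Z)\mapsto\Phi_A(Z)$ is transversal to $\mathcal H$ at $(\bar A,\bar Z)$. Any Hermitian matrix orthogonal to its image has the form $X\oplus X$. If the range of this matrix lies in $V$, then $\bar SX=\bar CX=0$, so $X=0$. Consequently, around $(\bar A,\bar Z)$, the set
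\[
\mathcal P~=~\{(A,Z):\Phi_A(Z)\in\mathcal H\}
\]
is an analytic manifold of dimension $3n^2-(n+m)^2+1$.

Next we show that the projection $\pi(A,Z)=A$ is an immersion on $\mathcal P$ at $(\bar A,\bar Z)$. Suppose that $(0,D)$ is a tangent vector, so that $D\oplus(-D)$ compresses to $\gamma I$ on $V$ for some real $\gamma$. For null pairs $(w,u)$ and $(z,v)$ of $\bar F$, the vectors $(wu,u)$ and $(zv,v)$ lie in $V$, whence
\[
(z^*w-1)\,v^*Du~=~\gamma\,(z^*w+1)\,v^*u.
\]
Taking the two pairs equal shows $\gamma=0$. Thus $v^*Du=0$ whenever $z\ne w$. Since $\bar F$ has only singular blocks, its null vectors over any arc of $\T$ span $\Cn$. Using two disjoint arcs, we obtain $D=0$. Hence $\pi$ embeds a small neighborhood $\mathcal P_0$ of $(\bar A,\bar Z)$ in $\mathcal P$ as an analytic manifold of codimension $2mn+m^2-1$ in $\Mn$.

We now identify this manifold. For $(A,Z)\in\mathcal P_0$, set $\rho=\lambda_{\max}(\Phi_A(Z))$. The matrix $\rho I-\Phi_A(Z)$ is positive semidefinite of rank $n-m$, so it equals $[\,S~~{-C}\,]^*[\,S~~{-C}\,]$ for some $(S,C)$ close to $(\bar S,\bar C)$. If $\mathcal P_0$ is small, then by compactness $F(w)=C-wS$ has full row rank on the whole sphere. On $\T$, the matrix $2\rho I-w^*A-wA^*=F(w)^*F(w)$ is positive semidefinite and singular. We deduce $r(A)=\rho$ and, by Proposition \ref{blocks}, $A\in\D_m$. In particular, $r$ is analytic on $\pi(\mathcal P_0)$.

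Conversely, suppose $A_i\to\bar A$ with $m(A_i)\ge m$. Theorem \ref{multiplicity} provides representors $Z_i$ of multiplicity at least $n+m$. They are bounded, and their cluster points are representors for $\bar A$, so $Z_i\to\bar Z$. For large $i$ the multiplicity is therefore exactly $n+m$, and $(A_i,Z_i)\in\mathcal P_0$. Thus, around $\bar A$, both $\D_m$ and the set of matrices of order at least $m$ coincide with $\pi(\mathcal P_0)$.

Finally, for each $w\in\T$, the null space of $H_A(w)$ has constant dimension on $\D_m$, and so varies continuously. By (\ref{subdiff}), the map $\partial r$ is inner semicontinuous on $\D_m$, and it is always outer semicontinuous. Lemma \ref{dimension}, with $q=n$, gives equality in (\ref{normal}).
\finpf

The nondegenerate case is a routine application of the implicit function theorem.

\begin{prop}\label{nondegenerate}
Around any $\bar A\in\N_k$, the set $\N_k$ is an analytic manifold of codimension $k-1$, relative to which $r$ is partly smooth. In particular, $\dim\partial r(\bar A)=k-1$.
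\end{prop}

\pf
By Proposition \ref{blocks}, at each contact point $w_j$ the null space of $H_{\bar A}(w_j)$ is spanned by one unit vector $u_j$. These vectors come from distinct blocks, so they are linearly independent. The zero of $\det H_{\bar A}$ at $w_j$ is double, so the function $w\mapsto\frac12\lambda_{\max}(w^*\bar A+w\bar A^*)$ on $\T$ has negative second derivative there. For $A$ near $\bar A$, the corresponding function therefore has a unique maximizer near $w_j$, again with a simple eigenvalue and negative second derivative. Its value $r_j(A)$ is analytic, and $\nabla r_j(\bar A)=w_ju_ju_j^*$. Locally, we have $r=\max_jr_j$ and $\N_k=\{A:r_1(A)=\cdots=r_k(A)\}$, and on this set $\partial r=\conv\{\nabla r_1,\ldots,\nabla r_k\}$. Linear independence of the gradients completes the proof.
\finpf

\section{Characterizing partial smoothness}
To show that there are no further examples, we need two general consequences of partial smoothness. The second is the identification property of Hare and Lewis \cite{HaL}, whose proof in the convex case is short enough to recall.

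\begin{lem}\label{identify}
Suppose that $r$ is partly smooth at $A$ relative to $\M$, and that $A_i\to A$.
\begin{enumerate}
\item[{\rm(a)}] If $A_i\in\M$, then $\dim\partial r(A_i)=\dim\partial r(A)$ for all large $i$.
\item[{\rm(b)}] If subgradients $G_i\in\partial r(A_i)$ converge to a point $G$ in the relative interior $\ri\partial r(A)$, then $A_i\in\M$ for all large $i$.
\end{enumerate}
\end{lem}

\pf
In (a), continuity of $\partial r$ gives one inequality and (\ref{normal}) the other. If (b) fails, let $A_i'$ be the nearest point to $A_i$ in $\M$. Along a subsequence, the normalized differences $(A_i-A_i')/\|A_i-A_i'\|$ converge to a unit normal $D$ at $A$. For small $t>0$, we have $G+tD\in\partial r(A)$, so this matrix is a limit of subgradients $G_i'\in\partial r(A_i')$. Monotonicity gives $\ip{G_i-G_i'}{A_i-A_i'}\ge0$, and in the limit $-t\ge0$, a contradiction.
\finpf

We apply this lemma by perturbing the Kronecker form (\ref{kronecker}) of a minimal factor for $A$, where $r(A)=1$. Given pencils $K_i\to K$, each with a null pair, applying (\ref{normalize}) to $PK_iR^{-1}$ produces {\em associated matrices} $A_i\to A$. They have unit numerical radius, and factors $PK_iR_i^{-1}$ with $R_i\to R$. We call a null pair $(w,x)$ of $K$ {\em elementary} if $x$ is supported in a single block.

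\begin{lem}\label{test}
Suppose that $r$ is partly smooth at $A$, relative to some set, and that every elementary null pair of $K$ is a limit of null pairs of the pencils $K_i\to K$. Then every null pair of $K$ is such a limit, and the associated matrices satisfy $\dim\partial r(A_i)=\dim\partial r(A)$ for all large $i$.
\end{lem}

\pf
Let $E\subset\partial r(A)$ be the convex hull of the subgradients generated by elementary null pairs. We claim that $E$ meets $\ri\partial r(A)$. Otherwise, some inequality $\ip{X}{\cdot}\le\beta$ is valid on $\partial r(A)$, with equality on $E$ but not on all of $\partial r(A)$. However, for each $w\in\T$, the Hermitian form $\beta\|u\|^2-\ip{X}{wuu^*}$ is then positive semidefinite on $\ker H_A(w)$ and vanishes on a spanning set. It thus vanishes on the whole null space, and (\ref{subdiff}) gives a contradiction.

By hypothesis, each point of $E$ is a limit of subgradients at $A_i$. Lemma \ref{identify} now shows that $A_i$ eventually lies in the manifold, that the dimensions agree, and that $\partial r(A_i)\to\partial r(A)$. Consider any generator $wuu^*$ of $\partial r(A)$. Maximizing $\ip{wuu^*}{\cdot}$ over $\partial r(A_i)$ gives generators $w_iu_iu_i^*$ whose inner products with $wuu^*$ tend to one. All these matrices have unit norm, so $w_iu_iu_i^*\to wuu^*$. Taking traces shows $w_i\to w$, and after adjusting phases, $u_i\to u$. Hence $(w_i,R_i^{-1}u_i)\to(w,R^{-1}u)$.
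\finpf

We also use the fact that, for $k<n$, the $k$-by-$n$ pencils with full row rank on the whole sphere are dense. Indeed, rank deficiency at a given point is a condition of complex codimension $n-k+1\ge2$, and the sphere has complex dimension one.

\begin{thm}[Characterization of partial smoothness]\label{main}
The numerical radius is partly smooth at a nonzero matrix $A\in\Mn$, relative to some set, if and only if $A$ is either pure or nondegenerate.
\end{thm}

\pf
Theorem \ref{pure} and Proposition \ref{nondegenerate} prove sufficiency. For necessity, assume $r(A)=1$, write $m=m(A)$, and take $K$ as in (\ref{kronecker}). We distinguish three cases.

\medskip\noindent
{\em Case 1: $m=0$.} Let $\ell\ge1$ be the total size of the Jordan blocks with eigenvalues on $\T$. Define $K_i$ by moving the $\ell$ eigenvalues on the diagonals of these blocks to distinct nearby points of $\T$. An elementary null vector of $K$ is a multiple of the first coordinate vector of a block, and remains a null vector of $K_i$ at a nearby point. Thus Lemma \ref{test} applies.

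Since $A_i\in\N_\ell$, we obtain $\dim\partial r(A)=\ell-1$. Up to scaling the vector, $K$ therefore has at least $\ell$ null pairs. It has at most $\ell$, since each $K_i$ has exactly $\ell$. Finiteness forces every null space on $\T$ to have dimension at most one, so $K$ has $\ell$ distinct eigenvalues on $\T$. Each is then algebraically simple, and $A$ is nondegenerate.

\medskip\noindent
{\em Case 2: $m\ge1$, and some Jordan block has an eigenvalue $a\in\T$.} We show that this is impossible. Denote the coordinates of this block by $y_1,\ldots,y_s$, and those of one singular block by $x_0,\ldots,x_d$. Choose numbers $t_i\downarrow0$, and define $K_i$ by changing the last row of the Jordan block from $(a-w)y_s$ to $(a-w)y_s+t_ix_0$. On these two blocks, the null vectors of $K_i(w)$ are the solutions of
\begin{eqn}\label{coupled}
x_j=w^jx_0,\qquad y_j=(w-a)^{j-1}y_1,\qquad(w-a)^sy_1=t_ix_0.
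\end{eqn}
Elementary null pairs outside the chosen singular block remain null pairs. Given one inside it, at a point $w\in\T$, choose $w_i\to w$ in $\T\setminus\{a\}$ with $t_i(w_i-a)^{-s}\to0$. Solving (\ref{coupled}) at $w_i$, with $x_0$ fixed, gives null pairs converging to the given one. Thus Lemma \ref{test} applies.

For any nonzero $\zeta\in\C$, the pencil $K$ has a null pair at $a$ with $x_0=\zeta$ and $y_1=1$. By the lemma and (\ref{coupled}), there are points $w_i\to a$ in $\T$ with $(w_i-a)^s/t_i\to\zeta$. But the directions of the chords $w_i-a$ can accumulate only at the unit tangents $\pm\tau$ to $\T$ at $a$. Hence $\zeta$ is a real multiple of $\tau^s$, contradicting its arbitrary choice.

\medskip\noindent
{\em Case 3: $m\ge1$, and $K$ has no eigenvalue on $\T$.} Choose $K_i\to K$ with full row rank on the whole sphere, so that $A_i\in\D_m$. Since $K(w)$ is surjective for each $w\in\T$, its null space is the limit of those of $K_i(w)$. Lemmas \ref{test} and \ref{dimension} give $2mn+m^2-1=2mq+m^2-1$. Thus the singular blocks occupy all $n$ columns, and $A$ is pure.
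\finpf

The conjecture in \cite{HL} refers to a manifold of disk matrices. One might also read it as referring to the set of all disk matrices, so we settle both versions.

\begin{cor}\label{conjecture}
Let $A\in\Mn$ be a nonzero disk matrix.
\begin{enumerate}
\item[{\rm(a)}] The numerical radius is partly smooth at $A$ relative to some manifold of disk matrices if and only if $A$ is pure. All such matrices in $\Mn$ are strongly certified if and only if $n\le3$.
\item[{\rm(b)}] It is partly smooth at $A$ relative to the set of all disk matrices if and only if $A$ is strongly certified.
\end{enumerate}
\end{cor}

\pf
Part (a), and sufficiency in (b), follow from Theorems \ref{pure} and \ref{main} and Corollary \ref{orders}. For necessity in (b), we know that $A\in\D_m$ for some $m$, and may assume $r(A)=1$. Append $m-1$ zero rows to a minimal factor, and approximate the result by pencils with full row rank on the whole sphere. By (\ref{normalize}), $A$ is a limit of matrices in $\D_1$. Lemma \ref{identify}(a) then gives $2mn+m^2-1=2n$, so $m=1$.
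\finpf

\section{Random inputs to the proximal map}
For a constant $\lambda>0$, let $\prox_r(Y)$ be the minimizer of $r(\cdot)+\lambda\|\cdot-Y\|^2$. This map is continuous and semialgebraic, and
\begin{eqn}\label{optimality}
A=\prox_r(Y)\quad\Leftrightarrow\quad2\lambda(Y-A)\in\partial r(A).
\end{eqn}
The experiment in \cite{HL} takes $\lambda=\frac34$ and $Y$ uniform on the unit sphere. It found that the following properties of the output $A$ and a representor $Z$ held or failed together.
\begin{enumerate}
\item[(i)] $\rank A<n$.
\item[(ii)] $\rank A^2<n-1$.
\item[(iii)] Both $r(A)$ and $-r(A)$ are eigenvalues of $Z$.
\item[(iv)] $W(A)$ is a disk centered at zero.
\item[(v)] The multiplicity of $Z$ exceeds $n$.
\item[(vi)] $A$ is strongly certified.
\end{enumerate}
The dimension count in the following proof is the usual one behind generic partial smoothness in semialgebraic optimization \cite{BDL}. Theorem \ref{main} makes its conclusion explicit.

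\begin{thm}[Generic outputs]\label{generic}
Fix $\lambda>0$. Suppose that $Y$ avoids a certain set, which has measure zero both in $\Mn$ and in every sphere centered at zero. Then $A=\prox_r(Y)$ is either zero or of one of the following types.
\begin{enumerate}
\item[{\rm(a)}] $A$ is nondegenerate and nonsingular, and all six properties fail for every representor.
\item[{\rm(b)}] $A$ is pure, of some order $m$. Then $\rank A=n-m$ and $\rank A^2=n-2m$, and the unique representor has multiplicity $n+m$ and has each of $\pm r(A)$ as an $m$-fold eigenvalue. Thus {\rm(i)--(v)} hold, whereas {\rm(vi)} holds if and only if $m=1$.
\end{enumerate}
For each $m=1,\ldots,\lfloor n/2\rfloor$, a nonempty open set of inputs is mapped into $\D_m$, and if $\lambda\ge\frac12$ this set can be chosen to meet the unit sphere.
\end{thm}

\pf
Let $\mathcal B$ be the semialgebraic set of nonzero matrices that are neither pure nor nondegenerate. We can partition it into finitely many semialgebraic $C^2$ manifolds $\M$, on each of which $r$ is $C^2$ and $\partial r$ is continuous with constant dimension. (To arrange continuity, note that the restriction of $\partial r$ to a manifold is continuous outside a meager set \cite[Theorem 5.55]{RW}. This set is semialgebraic, and so has smaller dimension. We remove its closure and proceed by induction.) By Theorem \ref{main}, inequality (\ref{normal}) is strict on each $\M$. The graph of $\partial r$ over $\mathcal B$ therefore has dimension less than $2n^2$.

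Next, nonsingular matrices are dense in $\N_k$. Indeed, in a minimal factor we can move the eigenvalues $0$ and $\infty$ slightly, making $C$ and $S$ invertible, and then apply (\ref{normalize}). The singular matrices in $\N_k$ thus form a semialgebraic subset of smaller dimension. By Proposition \ref{nondegenerate}, the graph of $\partial r$ over this subset also has dimension less than $2n^2$. Add these subsets to $\mathcal B$, and set $\mathcal E=\prox_r^{-1}(\mathcal B)$. By (\ref{optimality}), we have $\dim\mathcal E\le2n^2-1$.

Let $\mathcal E'$ be the intersection of $\mathcal E$ with a sphere centered at zero. For $Y\in\mathcal E'$, write $A=\prox_r(Y)$ and $G=Y-A$. For all $t>0$ we have $\prox_r(tA+G)=tA\in\mathcal B$. Moreover, $\|tA+G\|$ increases strictly with $t$, because $\ip{A}{G}>0$. Hence $(Y,t)\mapsto tA+G$ is an injective semialgebraic map from $\mathcal E'\times(0,\infty)$ into $\mathcal E$. We deduce $\dim\mathcal E'\le2n^2-2$, so $\mathcal E'$ has measure zero in the sphere.

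It remains to check the listed properties, for which we scale so that $r(A)=1$. In case (a), the equation $A=S^*C$ shows, for every factor, that $S$ and $C$ are injective. Hence $I\pm Z$ are invertible and (iii) fails. Property (v) fails by Theorem \ref{multiplicity}, and the rest are immediate. In case (b), the coefficients $S$ and $C$ of a minimal factor have full row rank $n-m$. So $A$, $I-Z$ and $I+Z$ all have rank $n-m$. Furthermore, $A^2=S^*(CS^*)C$ has the same rank as $I-Z^2=C^*(CS^*)S$, namely $n-2m$. Corollaries \ref{orders} and \ref{questions} supply the other claims.

Finally, take $A\in\D_m$ and $G\in\ri\partial r(A)$. For each $t>0$, Lemma \ref{identify}(b) shows that a neighborhood of $tA+G/(2\lambda)$ is mapped into $\D_m$. The set $\partial r(A)$ lies in the Frobenius unit ball and is not a singleton, so $\|G\|<1$. If $\lambda\ge\frac12$, then some $t>0$ gives an input of unit norm.
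\finpf

In the experiment of \cite{HL}, therefore, properties (i)--(v) are almost surely equivalent in every dimension. For nonzero outputs, they are almost surely equivalent to (vi) exactly when $n\le3$.

\begin{exa}[A robust failure of strong certification]
{\rm
Let $A=J\oplus J$, as in Example \ref{four}. Each copy of $J$ has the unit null vectors $(1,w)/\sqrt2$. Averaging the resulting subgradients over $w\in\T$ and over both copies gives $A/8$, which lies in $\ri\partial r(A)$ by the first argument in Lemma \ref{test}. For $\lambda=\frac34$, the unit-norm input $A/\sqrt8$ thus has output $(\frac1{\sqrt8}-\frac1{12})A$, and every nearby input yields a disk matrix of order two.
}
\end{exa}

\section{Disk matrices of large order}
We end by showing that strong certification can fail with high probability. Denote the norm dual to $r$ by $r^\circ$. By (\ref{optimality}), $\prox_r(Y)$ is nonzero exactly when $2\lambda r^\circ(Y)>1$.

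Our argument starts from the observation that subgradients at a matrix of small order are almost congruent to unitary matrices. The proof is a standard device for decomposing block Toeplitz matrices; see \cite{CV}, for example.

\begin{lem}\label{unitary}
If $A\ne0$ and $\ell\ge n+m(A)$, then every $G\in\partial r(A)$ has the form $XUX^*$, where $U\in\mathbf{M}^\ell$ is unitary and $X$ is $n$-by-$\ell$ with $\|X\|=1$.
\end{lem}

\pf
Write $G=\sum_jt_jw_ju_ju_j^*$ as a convex combination in (\ref{subdiff}), and let $B=\sum_jt_ju_ju_j^*$. The vectors $(w_ju_j,u_j)$ lie in the top eigenspace of $\Phi_A(Z)$ for every representor $Z$. By Theorem \ref{multiplicity}, the matrix
\[
\begin{bmatrix}B&G\\G^*&B\end{bmatrix}
~=~\sum_jt_j\begin{bmatrix}w_ju_j\\u_j\end{bmatrix}\begin{bmatrix}w_ju_j\\u_j\end{bmatrix}^*
\]
thus has rank at most $\ell$. Factoring it gives $n$-by-$\ell$ matrices with $X_1X_1^*=XX^*=B$ and $X_1X^*=G$. Hence $X_1=XU$ for a unitary matrix $U$, and $\|X\|^2=\operatorname{trace}B=1$.
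\finpf

Suppose for a moment that $X$ is square and invertible. Since $\log|w+w^*|$ has mean zero on $\T$, the geometric mean of $|\det(w^*G+wG^*)|$ is then $|\det G|$. For a large Gaussian matrix, by contrast, passing from $G$ to $w^*G+wG^*$ stretches the singular value distribution by $\sqrt2$. To exploit this discrepancy, we need a version of the identity that ignores the smallest singular values. We list singular values $\sigma_j$ in nonincreasing order, and write $\Pi_p=\sigma_1\sigma_2\cdots\sigma_p$.

\begin{lem}\label{products}
Let $G=XUX^*$, where $X$ is $n$-by-$\ell$ and $U$ is unitary. Suppose that $p\le n$ and that $h=\ell-p$ satisfies $0<h<p$. Then, for some $w\in\T$,
\[
\Pi_p(w^*G+wG^*)~\le~\Big(\frac{e\,\ell\,\|X\|^2}{2h^2}\Big)^h\,\Pi_{p-h}(G).
\]
\end{lem}

\pf
Horn's inequality \cite[Theorem 3.3.4]{HJ} gives
\[
\Pi_p(w^*G+wG^*)~\le~\Pi_p(w^*U+wU^*)\cdot\Pi_h(X)^2\cdot\prod_{j=h+1}^p\sigma_j(X)^2.
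\]
We may assume $\sigma_p(X)>0$, and we bound the three terms in turn.

If $U$ has eigenvalues $z_j$, then $w^*U+wU^*$ has singular values $c_j(w)=|2\re(w^*z_j)|$. For any $t>0$, the first term is thus at most $t^{-h}\prod_{j=1}^\ell\max\{c_j(w),t\}$. For uniform $w\in\T$, each $c_j$ is distributed as $2\sin(\pi\theta/2)\ge2\theta$, with $\theta$ uniform on $[0,1]$. Since $\log c_j$ has mean zero, the mean of $\log\max\{c_j,t\}$ is at most
\[
\int_0^{t/2}\log\frac{t}{2\theta}\,d\theta~=~\frac t2.
\]
Taking $t=2h/\ell$, we find $w$ for which the first term is at most $(e\ell/(2h))^h$.

The second term is at most $(\|X\|^2/h)^h$, by the arithmetic-geometric mean inequality.

For the third, let $E\subset\C^\ell$ be spanned by the leading $p$ right singular vectors of $X$. The intersection $E\cap U^{-1}E$ contains a subspace $V$ of complex dimension $2p-\ell=p-h$. The maps $X^*\colon XE\to E$ and $X\colon E\to XE$ are bijections with singular values $\sigma_1(X),\ldots,\sigma_p(X)$. On any subspace of dimension $p-h$, each therefore has singular values whose product is at least $\prod_{j=h+1}^p\sigma_j(X)$. On the preimage of $V$ in $XE$, the map $G$ is a composition of bijections onto $V$, $UV\subset E$ and $XUV$ successively. The product of its singular values there is thus at least the third term, and it is at most $\Pi_{p-h}(G)$.
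\finpf

\begin{thm}[Large order is typical]\label{large}
There is a constant $\epsilon>0$ with the following property. Let $Y\in\Mn$ have independent standard complex Gaussian entries, or be uniform on the unit sphere. With probability tending to one as $n\to\infty$, all of the following are disk matrices of order greater than $n/40$:
\begin{enumerate}
\item[{\rm(a)}] every maximizer of $\ip{Y}{\cdot}$ over the ball $\{A:r(A)\le1\}$;
\item[{\rm(b)}] the output $\prox_r(Y)$, for every $\lambda$ satisfying $1<2\lambda r^\circ(Y)\le1+\epsilon$.
\end{enumerate}
\end{thm}

\pf
The event in question is unchanged by scaling $Y$, so we take Gaussian entries of variance $1/n$. Then $\|Y\|^2/n\to1$ in probability. For $G\in\Mn$, define $\varphi_G(t)=\sigma_{\lceil nt\rceil}(G)$ for $0<t\le1$. Let $\varphi$ be the decreasing quantile function of the quarter-circle density $\frac1\pi\sqrt{4-x^2}$ on $[0,2]$. This density is at most $2/\pi$, so
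\begin{eqn}\label{quantile}
\varphi(t)~\ge~\frac\pi2(1-t).
\end{eqn}
Using the norm of $L^2(0,1)$, set
\[
\omega(G)~=~\max\Big\{\|\varphi_G-\varphi\|_{L^2},\ \max_{w\in\T}\|\varphi_{w^*G+wG^*}-\sqrt2\,\varphi\|_{L^2}\Big\}.
\]
The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $\omega$ has Lipschitz constant $2/\sqrt n$.

We note that $\omega(Y)\to0$ in probability. Indeed, by the quarter-circle and semicircle laws \cite{BS}, the empirical singular value distributions of $Y$ and, for fixed $w$, of $(w^*Y+wY^*)/\sqrt2$ converge in probability to the quarter-circle distribution. Their second moments converge too, so the quantile functions converge in $L^2$. Uniformity in $w$ follows using a finite net, since $w\mapsto\varphi_{w^*Y+wY^*}$ has Lipschitz constant $2\|Y\|/\sqrt n$.

Set $\ell=n+\lfloor n/40\rfloor$. We claim that, for some $\delta>0$ and all large $n$, no $n$-by-$\ell$ matrix $X$ and unitary matrix $U$ satisfy
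\begin{eqn}\label{impossible}
\omega(XUX^*)\le\delta\qquad\mbox{and}\qquad\|X\|^2\le(2+\delta)n.
\end{eqn}
Otherwise there is a sequence of examples with $n\to\infty$ and $\delta\to0$. Fix a small $\kappa>0$, and apply Lemma \ref{products} with $p=\lfloor(1-\kappa)n\rfloor$, so that $h/n\to\eta=\frac1{40}+\kappa$. The quantile functions involved are monotone, and converge in $L^2$ to $\varphi$ or $\sqrt2\,\varphi$. They are therefore eventually bounded away from zero on $(0,1-\kappa]$, and their logarithms converge in $L^2$ there. Taking logarithms in the lemma and dividing by $n$, we obtain in the limit
\[
\int_0^{1-\kappa}\log(\sqrt2\,\varphi)~\le~\eta\log\frac{41e}{40\eta^2}+\int_0^{1-\kappa-\eta}\log\varphi.
\]
By (\ref{quantile}), the integral of $\log\varphi$ over any subinterval of $(0,1)$ of length $\eta$ is at least $\eta\log\frac{\pi\eta}{2e}$. Hence
\[
\frac{1-\kappa}2\log2~\le~\eta\log\frac{41e^2}{20\pi\eta^3}~\le~\eta\log\frac5{\eta^3}.
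\]
As $\kappa\downarrow0$, the left side tends to $\frac12\log2>0.34$, and the right side to $\frac1{40}\log320000<0.32$. This contradiction proves the claim.

Now put $\epsilon=\delta/8$, assuming as we may that $\delta\le1$. With probability tending to one, we have $\omega(Y)\le\delta/2$ and $\|Y\|\le(1+\delta/2)\sqrt n$. Every matrix $A$ satisfies $\|A\|\le\sqrt n\,\sigma_1(A)\le2\sqrt n\,r(A)$, so on this event $r^\circ(Y)\le(2+\delta)n$.

If $A$ is a maximizer in (a), then $Y\in r^\circ(Y)\,\partial r(A)$. Were its order at most $n/40$, Lemma \ref{unitary} would give a representation $Y=XUX^*$ satisfying (\ref{impossible}).

If $A$ is an output in (b), then $A\ne0$, and $G=Y-A$ lies in $\frac1{2\lambda}\partial r(A)$, where $\frac1{2\lambda}<r^\circ(Y)$. By (\ref{optimality}), $G$ is the nearest point to $Y$ in the dual ball of radius $\frac1{2\lambda}$. This ball contains $Y/(1+\epsilon)$, so $\|G-Y\|\le\epsilon\|Y\|\le2\epsilon\sqrt n$. Hence $\omega(G)\le\delta/2+4\epsilon=\delta$, and again an order of at most $n/40$ would lead to (\ref{impossible}).
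\finpf

We have not optimized the fraction $\frac1{40}$, and the proof does not compute $\epsilon$. For unit-norm inputs, $r^\circ(Y)$ typically has size $\sqrt n$, so part (b) concerns parameters $\lambda$ of size $n^{-1/2}$. It does not describe the limit with $\lambda$ fixed.

\begin{que}
{\rm
For the maximizer $A$ in Theorem \ref{large}(a), does the ratio $m(A)/n$ converge in probability, and if so, to what limit?
}
\end{que}

\small
\begin{thebibliography}{99}
\bibitem{ando} T. Ando. Structure of operators with numerical radius one. {\em Acta Sci. Math. (Szeged)}, 34:11--15, 1973.

\bibitem{BS} Z. Bai and J.W. Silverstein. {\em Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem{BDL} J. Bolte, A. Daniilidis, and A.S. Lewis. Generic optimality conditions for semialgebraic convex programs. {\em Math. Oper. Res.}, 36:55--70, 2011.

\bibitem{CV} H.-H. Chao and L. Vandenberghe. Semidefinite representations of gauge functions for structured low-rank matrix decomposition. arXiv:1604.02500, 2016.

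\bibitem{Cro} M. Crouzeix. Some constants related to numerical ranges. {\em SIAM J. Matrix Anal. Appl.}, 37:420--442, 2016.

\bibitem{DW} M.A. Dritschel and H.J. Woerdeman. Model theory and linear extreme points in the numerical radius unit ball. {\em Mem. Amer. Math. Soc.}, 129(615), 1997.

\bibitem{ERR} J.C. Engwerda, A.C.M. Ran, and A.L. Rijkeboer. Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$. {\em Linear Algebra Appl.}, 186:255--275, 1993.

\bibitem{EL} L. Ephremidze and E. Lagvilava. Spectral factorization of rank-deficient polynomial matrix-functions. arXiv:1008.3122, 2010.

\bibitem{gantmacher} F.R. Gantmacher. {\em The Theory of Matrices}, volume 2. Chelsea, 1959.

\bibitem{HL} X.Y. Han and A.S. Lewis. Disk matrices and the proximal mapping for the numerical radius. arXiv:2004.14542, 2020.

\bibitem{HaL} W.L. Hare and A.S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. {\em J. Convex Anal.}, 11:251--266, 2004.

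\bibitem{HJ} R.A. Horn and C.R. Johnson. {\em Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem{lewis} A.S. Lewis. Active sets, nonsmoothness, and sensitivity. {\em SIAM J. Optim.}, 13:702--725, 2002.

\bibitem{LO} A.S. Lewis and M.L. Overton. Partial smoothness of the numerical radius at matrices whose fields of values are disks. {\em SIAM J. Matrix Anal. Appl.}, 41:1004--1032, 2020. arXiv:1901.00050.

\bibitem{mathias} R. Mathias. Matrix completions, norms and Hadamard products. {\em Proc. Amer. Math. Soc.}, 117:905--918, 1993.

\bibitem{PSW} E. Poon, I.M. Spitkovsky, and H.J. Woerdeman. Factorization of singular matrix polynomials and matrices with circular higher rank numerical ranges. {\em SIAM J. Matrix Anal. Appl.}, 43:1423--1439, 2022.

\bibitem{RW} R.T. Rockafellar and R.J-B. Wets. {\em Variational Analysis}. Springer, 1998.

\bibitem{TY} B.-S. Tam and S. Yang. On matrices whose numerical ranges have circular or weak circular symmetry. {\em Linear Algebra Appl.}, 302/303:193--221, 1999.
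\end{thebibliography}

\end{document}
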